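# Controllability of discrete-time linear systems on Lie groups with eigenvalues off the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems with compact control range on a connected Lie group, with no restriction on the moduli of the eigenvalues of the drift. Controllability forces finitely many intervals of Lyapunov exponents, attached to the abelianized nilradical, to contain $0$. Suppose that $0$ is interior to each of them. If no nontrivial composition factor of the nilradical has an invariant pointed cone, the system is controllable exactly when it is locally controllable and controllable modulo the radical. On an arbitrary group, for diagonalizable drift, the same holds after adding a condition on finitely many closed trajectories. We also determine, for every connected Lie group, which automorphisms are drifts of controllable systems with compact control range.

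## 1 Introduction

We are concerned with the global controllability of a linear system
$$\Sigma:\quad x_{k+1}=f_{u_k}(x_k)=f_{u_k}(e)\,f_0(x_k),$$
where the drift $f_0$ is an automorphism of a connected Lie group $G$ and the controls range over a compact set $U$. For $x_{k+1}=Ax_k+Bu_k$ on $\mathbb R^n$, with $0\in\operatorname{int}U$, the answer is classical: Kalman's rank condition must hold and all eigenvalues of $A$ must have modulus one (see [6]). Cavalheiro, Cossich and Santana [5] showed that this eigenvalue condition, together with openness of the reachable set $\mathcal R$ of the identity, is sufficient when $G$ has finite semisimple center and $df_0$ is a product of exponentials of commuting derivations. The solvable case, and a converse for simply connected nilpotent groups, are in [1].

The continuous-time versions are due to Da Silva [8] and Ayala and Da Silva [2], and the openness hypothesis was recently weakened in [9]. All these works show that $\mathcal R$ contains the central and unstable subgroups of the drift. They do not say when the stable directions can be reached too. That question has been studied on semisimple groups [4] and on solvable groups of dimension three [3, 10]. In [10], controllability is obtained from a change of sign of a trace that depends on the control. We know of no general criterion.

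Let $R$ be the radical of $G$, $N$ its nilradical and $T$ the maximal torus of $N$. A control $u$ acts on
$$V=\mathfrak n/([\mathfrak n,\mathfrak n]+\mathfrak t)$$
by the linear map $\operatorname{Ad}(f_u(e))\,df_0$. For each irreducible factor $W$ of $V$ on which volume is not preserved, the extreme growth rates of products of these maps bound an interval $[\lambda^-(W),\lambda^+(W)]$. These intervals replace the eigenvalues. Call $G$ *cone-free* if no nontrivial composition factor of the $G$-module $\mathfrak n$ has a nonzero invariant pointed closed convex cone. Our main result, Theorem 11, contains the following statement.

*If $\Sigma$ is controllable, every interval $[\lambda^-(W),\lambda^+(W)]$ contains $0$. Suppose that $0$ is interior to all of them. If $G$ is cone-free, $\Sigma$ is controllable if and only if it is locally controllable and the induced system on $G/R$ is controllable. If $G$ is arbitrary and $df_0$ is diagonalizable over $\mathbb C$, $\Sigma$ is controllable if and only if these two conditions and the loop condition hold.*

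The loop condition (Definition 10) asks for at most $2\dim V+1$ closed trajectories in a homogeneous space of $G$, with prescribed behaviour of their multipliers. There are two further results.

- For every connected $G$, an automorphism $f_0$ is the drift of a controllable system with compact control range if and only if $df_0$ has only eigenvalues of modulus one on $V^0$ (Theorem 18). Here $V^0$ is the largest $G$-invariant subspace of $V$ on which every $\operatorname{Ad}(g)$ has only eigenvalues of modulus one. This is exactly the part of the eigenvalue hypothesis of [5] that is necessary.
- Let $G$ be cone-free or $df_0$ be diagonalizable. A system that is controllable with unbounded controls remains so with some bounded range if $0$ is interior to all its intervals. It does not if one of the intervals misses $0$ (Theorem 19).

The results also hold in continuous time. We take controllability on the semisimple group $G/R$ as given, and we do not decide the case where $0$ is an endpoint of an interval. Both outcomes occur in that case.

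The use of drift-invariant subgroups of $\mathcal R$ comes from [8, 2, 1, 5]. Asking that $0$ be interior to a spectral interval is modelled on the theory of bilinear systems of Colonius and Kliemann [7]. Invariant convex sets and half-spaces appear as obstructions in the work of Jurdjevic and Sallet [11] and Lawson [12].

Section 2 introduces the semigroup of the system and the algebraic tools. Section 3 contains the theorems, their proofs and the continuous-time case. Section 4 computes a controllability threshold for an extension of the $\mathrm{SL}_2(\mathbb R)$ example of [5], and gives examples showing the need for the hypotheses.

## 2 Preliminaries

### 2.1 General properties

**Definition 1.** Let $U$ be a compact metric space with a distinguished point $0$, for instance a compact convex neighborhood of $0\in\mathbb R^m$. The system $x_{k+1}=f_{u_k}(x_k)$, $u_k\in U$, on $G$ is *linear* if $f_0$ is an automorphism, $u\mapsto f_u(e)$ is continuous, and $f_u(g)=f_u(e)f_0(g)$.

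The solutions satisfy $\varphi(k,g,u)=\varphi(k,e,u)f_0^k(g)$. Let $\mathcal R_k$ be the set of points reached from $e$ at time $k$, and $\mathcal C_k$ the set of points steered to $e$ at time $k$. These compact sets increase with $k$, and $\mathcal R_{k+l}=\mathcal R_kf_0^k(\mathcal R_l)$. Their unions are $\mathcal R$ and $\mathcal C$, and $\Sigma$ is controllable when $\mathcal R=\mathcal C=G$.

We call $\Sigma$ *locally controllable* if $e\in\operatorname{int}\mathcal R_k$ for some $k$. For a smooth system with $0\in\operatorname{int}U$, this follows from Kalman's rank condition for the linearization at $e$.

**Lemma 2.** *Let $U_1\subset U_2\subset\cdots$ be compact control ranges, and suppose that every point is reached from $e$ with one of them. Then the system is locally controllable with some $U_r$. In particular, controllable systems are locally controllable.*

*Proof:* By Baire's theorem, some $\mathcal R_k$ has an interior point $g$ for some range. After enlarging the range, $f_0^{-k}(g^{-1})\in\mathcal R_l$ for some $l$. Then $e\in\operatorname{int}\mathcal R_{k+l}$. ∎

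The algebra $\mathfrak g/\mathfrak n$ is reductive, with center $\mathfrak r/\mathfrak n$. The map $df_0$ permutes the roots of $\mathfrak r$, whose common kernel is $\mathfrak n$, so it has finite order on $\mathfrak r/\mathfrak n$. A semisimple algebra has finite outer automorphism group. Hence we can fix $q\ge1$ such that:

- $f_0^q$ induces an inner automorphism of $G/N$;
- the composition length of $\mathfrak n/\mathfrak t$ under $G$ and $df_0^q$ is as large as possible.

Let $\Gamma=G\rtimes\langle f\rangle$, where $\langle f\rangle\cong\mathbb Z$ and $fgf^{-1}=f_0^q(g)$. The elements of $Gf^n$ have *degree* $n$. We put $\Gamma^{(d)}=G\langle f^d\rangle$. Any multiple $dq$ may replace $q$, and this replaces $\Gamma$ by $\Gamma^{(d)}$.

Let $Z$ be the preimage in $\Gamma$ of the center of $\Gamma/N$. Then $R\subset Z$, $\Gamma=GZ$, and $L=\Gamma/Z$ is a connected semisimple group with trivial center.

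Put $B=\mathcal R_qf$, so that $B^n=\mathcal R_{qn}f^n$. The *semigroup of the system* is
$$S_\Sigma=\operatorname{int}\bigcup_{n\ge1}B^n .$$
It is an ideal of $\bigcup B^n$. If $\Sigma$ is locally controllable, we may enlarge $q$ so that $f\in S_\Sigma$.

Call a subsemigroup $S\subset\Gamma$ *admissible* if it is open, contains $f$, and consists of elements of positive degree. For $s\in S$ define
$$\mathcal R(s)=\{g\in G: gs^n\in S\text{ for some }n\},\qquad \mathcal C(s)=\{g\in G: s^ng^{-1}\in S\text{ for some }n\}.$$
These sets are open, and in both definitions "some $n$" is equivalent to "all large $n$". For $S=S_\Sigma$ the formula for the solutions gives $\mathcal R(f)=\mathcal R$ and $\mathcal C(f)=\mathcal C$. *Time reversal* replaces $S,f,s$ by their inverses and exchanges the two sets.

Let $s\in\Gamma$ normalize a connected subgroup $M\subset N$. We write $\mathfrak m=\mathfrak m^+(s)\oplus\mathfrak m^0(s)\oplus\mathfrak m^-(s)$ for the decomposition by the eigenvalues of $\operatorname{Ad}(s)$ of modulus $>1$, $=1$ and $<1$. The corresponding connected subgroups are $M^+(s)$, $M^0(s)$ and $M^-(s)$.

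The next lemma adapts results of [8, 1] to an arbitrary element of $S$.

**Lemma 3.** *Let $S$ be admissible and $s\in S$.*

1. *If $P\subset\mathcal R(s)$ and $sPs^{-1}=P$, then $\mathcal R(s)P\subset\mathcal R(s)$.*
2. *$N^+(s)$ and $N^0(s)$ lie in $\mathcal R(s)$, while $N^-(s)$ and $N^0(s)$ lie in $\mathcal C(s)$.*

*Proof:* Let $gs^n\in S$ and $p\in P$. Then $(s^{-n}ps^n)s^m\in S$ for some $m$, and the product of these two elements is $gps^{n+m}$. This proves item 1.

If $g\in N^+(s)$, then $s^{-n}gs^n\to e$. So $gs^n=s^{n-1}\cdot s(s^{-n}gs^n)\in S$ for large $n$.

Choose $s$-invariant subspaces $\mathfrak n^0(s)=\mathfrak m_0\supset\dots\supset\mathfrak m_p=0$ with $[\mathfrak m_0,\mathfrak m_i]\subset\mathfrak m_{i+1}$ and with $s$ irreducible on each quotient. Then $s$ is an isometry of each quotient for a suitable norm. Assume $\exp\mathfrak m_{i+1}\subset\mathcal R(s)$, and let $X\in\mathfrak m_i$. There are $Y_0,\dots,Y_{n-1}\in\mathfrak m_i$ of size $O(1/n)$ with $\operatorname{Ad}(s)^jY_j\equiv X/n$ modulo $\mathfrak m_{i+1}$. For large $n$,
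$$(e^{Y_0}s)\cdots(e^{Y_{n-1}}s)\in S\cap e^X\exp(\mathfrak m_{i+1})s^n .$$
By item 1, $e^X\in\mathcal R(s)$. Induction gives $N^0(s)\subset\mathcal R(s)$, and time reversal gives the rest. ∎

**Lemma 4.** *If $S$ is admissible, then $\mathcal R(f)T=\mathcal R(f)$ and $\mathcal R(f)R=\mathcal R(f)N$. The same holds for $\mathcal C(f)$.*

*Proof:* Let $T_1$ be the closure of $T^+(f)T^0(f)$. On the torus $T/T_1$, the automorphism $f$ has determinant $\pm1$ and all its eigenvalues have modulus $<1$. So $T_1=T$. The open set $\mathcal R(f)$ is thus right invariant under a dense subgroup of $T$, and hence under $T$.

For the second equality, apply Lemma 3(1) in $G/N$ to a small neighborhood of the identity in the connected group $R/N$, which is fixed by $f$. ∎

A locally controllable system is therefore controllable if and only if its quotient on $G/T$ is. The torus $T$ is central, and $N/T$ is the nilradical of $G/T$. **All definitions below refer to $G/T$, and in the proofs we assume that $N$ is simply connected.** Local controllability is always required on $G$ itself.

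### 2.2 Factors, exponents and cores

A *factor* is a composition factor of the $\Gamma$-module $\mathfrak n$. A *top factor* is a composition factor of $V$. The group $N$ acts trivially on each factor. By the choice of $q$, each factor stays irreducible under every $\Gamma^{(d)}$. A factor is *bounded* if $\Gamma$ acts on it through a bounded group.

For a factor $W$ put
$$\chi_W(\gamma)=\frac{\log|\det\gamma|_W|}{\dim W}.$$
By Schur's lemma, $W$ is a real or complex vector space on which each $z\in Z$ acts by a scalar of modulus $e^{\chi_W(z)}$. We give $W$ a Euclidean or Hermitian norm accordingly.

Call $z\in Z$ *generic* if no nonzero $\chi_W$ vanishes at $z$. A nonzero $\chi_W$ is either a multiple of the degree or nontrivial on the connected central subgroup $R/N$ of $\Gamma/N$. Consequently:

(G) Every element of $Z/N$ of nonzero degree is made generic by an arbitrarily small factor in $R/N$.

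The group $\Gamma/N$ is the product of a connected semisimple group and its center. Decompose $V_{\mathbb C}$ into generalized eigenspaces for the center and isotypic components for the semisimple group. This shows that $V$ is a direct sum of submodules, each having a single type of composition factor. In particular, every top factor is a quotient of $V$.

**Definition 5.** Let $\mathcal W$ be the finite set of top factors with $\chi_W\ne0$. For $W\in\mathcal W$ put
$$\lambda^\pm(W)=\pm\lim_{n\to\infty}\frac1{qn}\log\max_{\gamma\in B^n}\|\gamma^{\pm1}|_W\|.$$
The system is *noncritical* if none of these numbers is $0$.

The limits exist by submultiplicativity, and they do not change when $q$ is replaced by a multiple.

**Lemma 6.** *If an open subsemigroup $P$ of $\Gamma/N$ is unbounded on a factor $W$, then some element of $P$ has an eigenvalue of modulus $>1$ on $W$.*

*Proof:* The span $\mathcal A$ of $P|_W$ is an algebra that contains the inverses of the elements of $P|_W$. The group generated by $P$ contains $G/N$, so it is normal and acts semisimply on $W$. Hence $\mathcal A$ is semisimple and its trace form is nondegenerate. Take a basis $p_i$ of $\mathcal A$ in $P|_W$. If all eigenvalues had modulus at most $1$, then $|\operatorname{tr}(pp_i)|\le\dim W$ for all $p\in P|_W$, and $P|_W$ would be bounded. ∎

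**Lemma 7.** *Let $s\in\Gamma$ normalize a connected subgroup $M\subset N$, and write $M^*=M^*(s)$.*

1. *$M^*(ns)=M^*$ for $n\in M^0$ and $*\in\{+,0,-\}$.*
2. *$M=M^-M^0M^+$.*
3. *Every element of $Ms$ equals $x^{-1}nsx$ for some $x\in M$ and $n\in M^0$.*
4. *If $x\in M$ and $xsx^{-1}\in M^0s$, then $x\in M^0$.*

*Proof:* The map $\operatorname{Ad}(n)$ preserves each $\mathfrak m^*$ and acts trivially on the quotients of the lower central series. So $ns$ and $s$ have the same eigenvalues on $\mathfrak m^*$, which proves item 1.

For the other items, let $A$ be the last nontrivial term of that series. It is a central vector group, and $s-1$ is invertible on $A^+\oplus A^-$. By induction, assume the claims for $M/A$.

Item 2 follows from $A=A^-A^0A^+$.

For item 3, write the given element as $x^{-1}ansx$ with $a\in A$. Write $a=a_0\,y^{-1}sys^{-1}$ with $a_0\in A^0$ and $y\in A$. Then $ans=y^{-1}(a_0ns)y$.

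For item 4, we have $x\in M^0A$, so we may assume $x\in A$. Then $(1-s)x\in A^0$, which forces $x\in A^0$. ∎

**Definition 8.** A *core* is a closed subgroup $Q\subset\Gamma$ such that $QN=\Gamma$, $Q\cap N$ is connected, and the composition factors of the $Q$-module $\mathfrak q\cap\mathfrak n$ are exactly the bounded factors of $\mathfrak n$, with multiplicity. The drift is *split* if a positive power of $f$ lies in a core.

For example, if $G=H\ltimes N$ with $f_0(H)=H$ and no factor is bounded, then $H\langle f\rangle$ is a core. Conjugates of cores are cores, and $Q\cap\Gamma^{(d)}$ is a core of $\Gamma^{(d)}$.

For $c\in Q$ and $z\in Q\cap Z$, we have
$$zcz^{-1}c^{-1}\in Q\cap N\subset N^0(c).\tag{1}$$
By Lemma 7(1), such a $z$ normalizes $N^+(c)$, $N^0(c)$ and $N^-(c)$.

**Lemma 9.** *Cores exist. The drift is split if $df_0$ is diagonalizable over $\mathbb C$. It is also split if $f$ has no eigenvalue of modulus one on the unbounded factors.*

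*Proof:* Let $\mathfrak l$ be a Levi subalgebra and $\mathfrak l'$ the sum of its noncompact simple ideals. Let $Q_1$ be the normalizer of $\mathfrak l'$ in $\Gamma$. Levi subalgebras are conjugate under $N$, so $Q_1N=\Gamma$. The group $M=Q_1\cap N$ is the centralizer of $\mathfrak l'$ in $N$, which is connected.

Take a generic $z\in Q_1\cap Z$, and let $Q$ be the normalizer in $Q_1$ of the set $M^0(z)z$. For $\gamma\in Q_1$ we have $\gamma z\gamma^{-1}\in Mz$. By Lemma 7(3) and 7(1), $x\gamma\in Q$ for some $x\in M$. Hence $QN=\Gamma$. By Lemma 7(4), $Q\cap N=M^0(z)$. By complete reducibility under $\mathfrak l'$, the factors of $\mathfrak m^0(z)$ are those factors $W$ of $\mathfrak n$ on which $\mathfrak l'$ acts trivially and $\chi_W=0$. These are the bounded ones, so $Q$ is a core.

Suppose that $df_0$ is diagonalizable. A completely reducible group of automorphisms preserves a Levi subalgebra [13], so we may take $\mathfrak l$ invariant under $f$. Choose $\ell\in\langle\exp\mathfrak l\rangle$ acting on $\mathfrak l$ as $f$ does. Then $\ell^{-1}f$ lies in $Q_1\cap Z$ and commutes with $f$. The vectors $X\in\mathfrak r$ fixed by $f$ and centralized by $\mathfrak l$ map onto $\mathfrak r/\mathfrak n$. By (G), we may take $z=\ell^{-1}f\exp X$ for such an $X$. Then $f$ commutes with $z$, so $f\in Q$.

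In the last case, Lemma 7(3) gives a core $Q$ containing $nf$ for some $n\in N^0(f)$. Then $Q\cap N\subset N^0(nf)=N^0(f)$, and the dimensions agree. So $n\in Q$ and $f\in Q$. ∎

## 3 Conditions for controllability

**Definition 10.** The system satisfies the *loop condition* if, for some core $Q$, the semigroup $S_\Sigma\cap Q$ contains

- an element $s_0\in Z$;
- for each $W\in\mathcal W$, elements $t_W^+$ and $t_W^-$ having on $W$ an eigenvalue of modulus $>1$ and $<1$, respectively.

The elements of $S_\Sigma\cap Q$ give closed trajectories through the base point of $\Gamma/Q\cong N/(Q\cap N)$. The condition persists when $q$ is replaced by a multiple, as one sees by taking powers.

The class of cone-free groups, defined in the introduction, contains the solvable groups with no nonzero real root, the groups $\mathrm{SL}_n(\mathbb R)\ltimes\mathbb R^n$ and the Jacobi groups. It also contains all complex Lie groups: an invariant cone would produce positive harmonic functions $z\mapsto\xi(e^{zX}w)$ on $\mathbb C$, and these are constant.

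**Theorem 11.** *Let $\Sigma$ be a linear system with compact control range on a connected Lie group $G$. Consider the following conditions.*

*(a) $\Sigma$ is locally controllable and the induced system on $G/R$ is controllable.*

*(b) $\lambda^-(W)<0<\lambda^+(W)$ for every $W\in\mathcal W$.*

*(c) $\Sigma$ satisfies the loop condition.*

*Then:*

1. *If $\Sigma$ is controllable, (a) holds and $\lambda^-(W)\le0\le\lambda^+(W)$ for every $W\in\mathcal W$.*
2. *Conditions (a) and (c) imply controllability.*
3. *If $G$ is cone-free and $\Sigma$ is noncritical, $\Sigma$ is controllable if and only if (a) and (b) hold.*
4. *If the drift is split and $\Sigma$ is noncritical, $\Sigma$ is controllable if and only if (a) and (c) hold.*

For solvable $G$, condition (a) is just local controllability. We start with the inequalities of item 1.

**Proposition 12.** *Let $W\in\mathcal W$. If $\lambda^+(W)<0$, then $\mathcal R\ne G$. If $\lambda^-(W)>0$, then $\mathcal C\ne G$.*

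*Proof:* Write $W=N/N'$, with $N'$ connected and normal in $\Gamma$, and take a core $Q$. Since $W$ is unbounded, $Q\cap N\subset N'$. So $\Gamma$ acts affinely on $\Gamma/QN'=W$, with $N$ acting by all translations.

If $\lambda^+(W)<0$, then $f$ has a fixed point $p\in W$. The linear parts of the elements of $B^n$ decay exponentially and $B$ is compact. Hence $\mathcal Rp=\bigcup_nB^np$ is bounded, whereas $Gp=W$. The second claim follows in the same way from $\mathcal C=\bigcup_nB^{-n}f^n$. ∎

### 3.1 Semigroups and controllability

The following lemma is a consequence of the reversibility theorem of San Martin and Tonelli [14], which is used in this way in [4]. We include a direct proof.

**Lemma 13.** *Let $P$ be an open subsemigroup of $L$ and $a\in P$. If for every $g\in L$ there is $n\ge1$ with $ga^n\in P$, then $P=L$.*

*Proof:* Write $L=KAK$, with $K$ compact. The open sets $Pa^{-n}$ increase and cover $L$, so $Ka^n\subset P$ for some $n$. Thus $K\alpha k\subset P$ for some $\alpha\in A$ and $k\in K$.

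Let $w_1,\dots,w_m\in K$ represent the Weyl group of $A$. Then $\prod_iw_i\alpha w_i^{-1}=e$, so $(K\alpha k)^m=(K\alpha)^mk$ contains $c=w_mk\in K$. Some negative power of $c$ is close enough to $c$ to lie in $P$. Hence $e\in P$, and $P=L$ by connectedness. ∎

The next proposition shows that finitely many elements of a semigroup force controllability. We first treat $s_0$ as if it were the drift, and then return to $f$.

**Proposition 14.** *Let $S$ be admissible and $Q$ a core. Suppose that $S\cap Q$ contains elements $s_0$ and $t_W^\pm$ as in Definition 10, and that*
$$S\cap Ns_0^{-1}f^a\ne\emptyset\quad\text{for some integer }a.\tag{2}$$
*Then $\mathcal R(f)=\mathcal C(f)=G$.*

*Proof:* The hypotheses are invariant under time reversal, since $s_0$ is central modulo $N$.

*Step 1: $\mathcal R(s_0)=\mathcal C(s_0)=G$.* Let $d=\deg s_0$ and $Q_G=Q\cap G$. Take a neighborhood $O$ of $e$ in $Q_G$ with $Os_0\subset S$. The set $(Os_0)^ns_0^{-n}$ lies in $Q_G\cap\mathcal R(s_0)$ and has the same image in $G/N$ as $O^n$. These images exhaust $G/N$. Since $Q\cap N\subset N^0(s_0)$, Lemma 3 gives $Q_G\subset\mathcal R(s_0)$, and then $\mathcal R(s_0)Q_G=\mathcal R(s_0)$.

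Let $t\in S\cap Q$ and $g\in N^+(t)$. For large $n$ we have $gt^{dn}\in S$, and $t^{dn}\in Q_Gs_0^{n\deg t}$. Hence $g\in\mathcal R(s_0)Q_G=\mathcal R(s_0)$. By (1), $s_0$ normalizes $N^+(t)$. So $\mathcal R(s_0)$ is right invariant under the group $H$ generated by $Q_G$, $N^0(s_0)$ and the groups $N^+(t_W^+)$.

Let $V'\subset V$ be spanned by the $Q_G$-translates of the images of $\mathfrak n^0(s_0)$ and of the $\mathfrak n^+(t_W^+)$. It is invariant under $NQ_G\langle s_0\rangle=\Gamma^{(d)}$. Suppose $V'\neq V$. Then $V/V'$ has an irreducible quotient, which is isomorphic as a $\Gamma^{(d)}$-module to a top factor $W$.

- If $\chi_W=0$, then $s_0$ acts on this quotient isometrically, so $\mathfrak n^0(s_0)$ maps onto it.
- If $W\in\mathcal W$, then $(t_W^+)^d$ has an expanding direction in it, so $\mathfrak n^+(t_W^+)$ has nonzero image.

Both cases contradict the definition of $V'$. Thus $H\cap N$ maps onto $N/[N,N]$. As $N$ is nilpotent, $H\supset N$, and so $H=G$. Therefore $\mathcal R(s_0)=G$. Time reversal gives $\mathcal C(s_0)=G$.

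*Step 2: conjugating $s_0$.* The coset $Nf$ meets $Q$. By Lemma 7(3), there are $x\in N$ and $n\in N^0(f)$ with $nf\in Q'=xQx^{-1}$. By Step 1, $xs_0^m$ and $s_0^mx^{-1}$ lie in $S$ for some $m$. Hence
$$s_1=xs_0^{2m}x^{-1}\in S\cap Q'\cap Z .$$
Moreover, for every $g\in G$,
$$gs_1^j=(gxs_0^{mj})(s_0^{mj}x^{-1})\in S\quad\text{for large }j.\tag{3}$$

*Step 3: returning to $f$.* Write $N^*=N^*(f)=N^*(nf)$. By (1), applied in $Q'$, the element $s_1$ normalizes these three groups and commutes with $f$ modulo $N^0$.

Put $h=s_1^{-1}f^{2ma}$. Taking a $2m$-th power in (2) gives $\nu\in N$ with $\nu h\in S$. Write $\nu=\nu_-\nu_0\nu_+$ by Lemma 7(2), and put $\nu'=h^{-1}\nu_+h\in N^+$. By Lemma 3(2), $f^l\nu_-^{-1}$ and $\nu'^{-1}f^l$ lie in $S$ for large $l$. So
$$y=(f^l\nu_-^{-1})(\nu h)(\nu'^{-1}f^l)=f^l\nu_0hf^l\in S\cap N^0s_1^{-1}f^b,$$
where $b=2ma+2l$. For $g\in G$ and large $j$, (3) gives $gs_1^jy^j\in S\cap gN^0f^{bj}$. Thus $g\in\mathcal R(f)N^0=\mathcal R(f)$. Time reversal gives $\mathcal C(f)=G$. ∎

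### 3.2 Closed trajectories

Call a subsemigroup $P\subset\Gamma$ *rich* if it meets $Z$ and both $P$ and $P^{-1}$ are unbounded on every $W\in\mathcal W$. Let $S$ be admissible. By Lemma 6, $S\cap Q$ is rich exactly when it contains elements as in Definition 10. We pass richness from $S$ to $S\cap Q$, one factor at a time.

Fix connected normal subgroups $N=N_0\supset\dots\supset N_p=\{e\}$ of $\Gamma$ whose quotients $W_i=N_i/N_{i+1}$ are the factors. For a core $Q$, put
$$\Gamma_i=QN_i,\qquad S_i=S\cap\Gamma_i .$$
Then $S_0=S$, $S_p=S\cap Q$, and each $S_i$ has open image in $\Gamma/N$.

If $W_i$ is bounded, then $\Gamma_{i+1}=\Gamma_i$. Otherwise $Q\cap N_i\subset N_{i+1}$, and
$$\Gamma_i\longrightarrow W_i\rtimes\Gamma/N,\qquad nc\longmapsto(nN_{i+1},cN)\quad(n\in N_i,\ c\in Q),\tag{4}$$
is an open surjective homomorphism. So $\Gamma_i$ acts affinely on $W_i$, and $\Gamma_{i+1}$ is the stabilizer of $0$. We write $\bar s$ for the linear part of $s$. Conjugating $Q$ by $N_i$ leaves $\Gamma_i$ unchanged and moves the origin to any desired point.

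**Lemma 15.** *Suppose that $S_i$ is rich, that $W=W_i$ is unbounded, and that $s_0\in S_i\cap Z$ fixes $0$. Then $S_{i+1}$ is rich in each of the following cases.*

1. *$\chi_W=0$.*
2. *$\chi_W(s_0)<0$, and either $S_i0=W$ or the linear parts of $S_i$ are bounded.*
3. *$\chi_W(s_0)>0$, and either $S_i^{-1}0=W$ or the linear parts of $S_i^{-1}$ are bounded.*

*Proof:* Case 3 is the time reversal of case 2, and $S_{i+1}$ contains $s_0\in Z$. Given $s\in S_i$, we shall find $v\in S_i$ and $u_j\in S_i\cap Ns_0^{m_j}$ such that
$$u_js^jv\in S_{i+1},\qquad m_j=O(\log j).\tag{5}$$
This suffices. For $W'\in\mathcal W$, Lemma 6 lets us choose $s$ with an eigenvalue of modulus $>1$, or $<1$, on $W'$. The norms of $u_j^{\pm1}$ on $W'$ grow at most polynomially. So the elements (5), or their inverses, are unbounded on $W'$.

The affine map $s$ has a point $w_0\in W$ whose forward orbit grows at most polynomially. To see this, split $W$ into the central and the hyperbolic subspace of $\bar s$, and take the fixed point in the second component.

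In case 2, if $S_i0=W$, choose $v\in S_i$ with $v0=w_0$. If the linear parts are bounded, take instead $w_0=0$ and $v=s_0$. There is $\varepsilon>0$ such that every translation of length $<\varepsilon$ is induced by some $\nu\in N_i$ with $\nu s_0\in S_i$. Since $s_0$ is a contracting scalar, $|s_0^{m_j}s^jw_0|<\varepsilon$ for some positive $m_j=O(\log j)$. Then $u_j=\nu s_0^{m_j}$ satisfies (5) for a suitable $\nu$.

In case 1, $Z$ acts linearly by isometries, so $G$ is unbounded on $W$. By Lemma 6 and irreducibility, the unstable subspaces $W^+(a)$ of finitely many elements $a\in G/N$ span $W$.

Let $\tilde S$ be the image of $S_i$ under (4). Choose a neighborhood $O$ of the identity in $W\rtimes G/N$ that is invariant under conjugation by $s_0$ and satisfies $Os_0\subset\tilde S$. Then $O^ms_0^m\subset\tilde S$ for all $m\ge1$. The translation by $w\in W^+(a)$ is the conjugate by $a^l$ of a translation in $O$, with $l=O(\log(2+|w|))$. Hence there is $c>0$ such that, for every $w\in W$ and $m\ge c\log(2+|w|)$, the translation by $w$ lies in $O^m$.

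So for such $m$, some element of $S_i\cap Ns_0^m$ acts as $x\mapsto s_0^mx+w$. Taking $w=w_0$ gives $v$. Taking $w=-s_0^ms^jw_0$, whose length does not depend on $m$, gives $u_j$. ∎

**Proposition 16.** *Let $S$ be admissible with $\mathcal R(f)=\mathcal C(f)=G$, and let $Q$ be a core containing $f$. If $S$ and $S^{-1}$ are unbounded on every $W\in\mathcal W$, then $S\cap Q$ is rich.*

*Proof:* For $g\in Q\cap G$ we have $gf^n\in S\cap Q$ for large $n$. By Lemma 13, $S\cap Q$ maps onto $L$. So it contains some $s_0\in Z$, which we take generic by (G). In particular $S_0$ is rich.

For $x\in N_i$, the elements $xf^n$ and $f^nx^{-1}$ lie in $S_i$ for large $n$. Hence $S_i0=S_i^{-1}0=W_i$ whenever $W_i$ is unbounded. Lemma 15 now applies at each such index. ∎

**Proposition 17.** *Let $G$ be cone-free and let $S$ be admissible and rich. Then $S\cap Q$ is rich for some core $Q$.*

*Proof:* Suppose that $S_i$ is rich and $W=W_i$ is unbounded. We show that Lemma 15 applies after moving the origin. The proposition then follows by induction on $i$.

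The image of $S_i$ in $L$ is an open semigroup containing $e$, so it equals $L$. Thus every $s\in S_i$ has a *partner* $s'\in S_i$ with $ss'\in Z$.

*Claim. Let $G$ act nontrivially on $W$, and let $\mathcal K\ne\{0\}$ be a closed convex cone with $\bar s\mathcal K\subset\mathcal K$ for all $s\in S_i$. Then $\mathcal K=W$.*

A nonzero scalar that maps a closed cone into itself maps it onto itself. Applied to $\bar s\bar s'$, this gives $\bar s\mathcal K=\mathcal K$. So $\mathcal K$ is invariant under the group generated by $S_iN$, which is some $\Gamma^{(d)}$. If $\mathcal K\ne W$, irreducibility makes $\mathcal K$ pointed. The scalars that preserve it are then positive reals. Since $\Gamma^{(d)}=G(Z\cap\Gamma^{(d)})$, the module $W$ is irreducible under $G$. This is impossible in a cone-free group, and the claim follows.

*The case $\chi_W=0$.* Here $G$ acts nontrivially on $W$, and we need an element of $S_i\cap Z$ with a fixed point. Suppose there is none. Then the elements of $S_i\cap Z$ act as translations, whose vectors form an open additive semigroup $A$ with $0\notin A$.

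A relation $\sum r_ka_k=0$ with $r_k>0$ and $a_k\in A$ could be made rational by slightly rescaling the $a_k$, and would then give $0\in A$. So $A$ lies in a half-space, and it generates a closed convex cone $\mathcal K\ne\{0\},W$.

Let $\tau\in S_i\cap Z$ translate by $w$, and let $s\in S_i$. Then $s\tau^js'\in S_i\cap Z$ translates by $j\bar sw+ss'0$. Dividing by $j$ shows that $\bar sw\in\mathcal K$. This contradicts the claim.

*The case $\chi_W\ne0$.* Take a generic $s_0\in S_i\cap Z$. After reversing time and moving the origin if necessary, $s_0$ is a contracting scalar fixing $0$. If $G$ acts trivially on $W$, then $\chi_W$ is a negative multiple of the degree and the linear parts of $S_i$ are bounded. So we may assume that $G$ acts nontrivially and that the linear parts are unbounded. We must prove that $\Omega=S_i0$ equals $W$.

The set $\Omega$ is an open $S_i$-invariant neighborhood of $0$, so it is unbounded. Consider the decreasing intersection
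$$\mathcal K=\bigcap_{n\ge0}s_0^n\overline\Omega .$$
It is closed and $s_0\mathcal K=\mathcal K$. Each $s_0^n\overline\Omega$ is unbounded and mapped into itself by $s_0$, so it meets the annulus $|s_0|\le|w|\le1$. Hence $\mathcal K\ne\{0\}$.

For $w\in\mathcal K$ and $s\in S_i$,
$$\bar sw+s_0^n(s0)=s_0^n\,s(s_0^{-n}w)\in s_0^n\overline\Omega .$$
Letting $n\to\infty$ gives $\bar s\mathcal K\subset\mathcal K$. In particular the scalar $\zeta=\bar s\bar s'$ maps $\mathcal K$ into itself. The group of nonzero scalars is compact modulo $\langle s_0\rangle$, so $\zeta^{-1}$ is a limit of scalars $\zeta^ks_0^l$ with $k\ge0$ and $l\in\mathbb Z$. Thus $\zeta\mathcal K=\mathcal K$, and so $\bar s\mathcal K=\mathcal K$.

It follows that $s0+w=s(\bar s^{-1}w)\in\overline\Omega$. Hence $\overline\Omega+\mathcal K\subset\overline\Omega$, and applying $s_0^n$ gives $\mathcal K+\mathcal K\subset\mathcal K$. Every positive real number is a limit of scalars $ms_0^n$ with $m,n\in\mathbb N$. So $\mathcal K$ is a convex cone, and the claim gives $\mathcal K=W$.

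Thus $\Omega$ is dense. Since $S_i$ is open, $\Omega$ contains the $\varepsilon$-neighborhood of $s_0\Omega$ for some $\varepsilon>0$. Therefore $\Omega=W$. ∎

### 3.3 The main theorem and its consequences

*Proof of Theorem 11:* Item 1 follows from Lemma 2 and Proposition 12. For the other items we may assume (a), take $S=S_\Sigma$ admissible, and divide by $T$. Lemma 4 gives $\mathcal R(f)N=G$, so (2) holds for every $s_0\in\Gamma$. Item 2 is therefore Proposition 14.

A controllable noncritical system satisfies (b), by item 1. Since $fB^n\subset S$, condition (b) makes $S$ and $S^{-1}$ unbounded on every $W\in\mathcal W$. By (a) and Lemma 13, $S$ meets $Z$. So (a) and (b) imply that $S$ is rich.

Item 3 now follows from Proposition 17 and item 2. For item 4, enlarge $q$ so that $f$ lies in a core, and use Proposition 16 and item 2. ∎

**Theorem 18.** *Let $f_0$ be an automorphism of a connected Lie group $G$. The following are equivalent.*

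1. *Some linear system with drift $f_0$ and compact control range is controllable.*
2. *There is a compact set $K\subset G$ such that every linear system with drift $f_0$ and $\mathcal R_1\supset K$ is controllable.*
3. *All eigenvalues of $df_0$ on $V^0$ have modulus one.*

*Proof:* Since $\Gamma=GZ$, each factor is isotypic as a $G$-module. By Lemma 6 and the decomposition of $V$ in Section 2.2, the factors of $V^0$ are the top factors on which $G$ is bounded. On such a factor, all eigenvalues of $f$ have modulus $e^{\chi_W(f)}$. If $\chi_W(f)\ne0$, then $\lambda^\pm(W)=\chi_W(f)/q$ for every system. So item 1 implies item 3, by Proposition 12.

Assume item 3. Then $G$ is unbounded on every $W\in\mathcal W$. Let $S$ consist of all elements of positive degree, and let $Q$ be a core. Then $S\cap Q$ is rich and (2) holds. The hypotheses of Proposition 14 involve only finitely many elements $gf^n$ of $S$, including $f$. Since $\mathcal R_1f^n\subset B^n$, they all lie in $S_\Sigma$ once $\mathcal R_1$ contains a neighborhood of each such $g$. This gives item 2.

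Finally, $f_u(e)=\exp u_1\cdots\exp u_l$, with $u_1,\dots,u_l$ in the unit ball of $\mathfrak g$, gives $\mathcal R_1\supset K$ for large $l$. So item 2 implies item 1. ∎

For simply connected nilpotent groups $V^0=V$, and item 3 is the eigenvalue condition of [1]. When $V^0=0$, as for the affine group of the line, every automorphism is the drift of a controllable system.

Now let the control range be an increasing union $U=\bigcup_rU_r$ of compact sets, for instance $U=\mathbb R^m$. The exponents of the ranges $U_r$ are monotone in $r$. Denote their limits by $\lambda^\pm_\infty(W)\in[-\infty,\infty]$.

**Theorem 19.** *Suppose that $G$ is cone-free or that the drift is split, and that $\lambda_\infty^\pm(W)\ne0$ for all $W\in\mathcal W$. The system is controllable with some compact range $U_r$ if and only if it is controllable with range $U$ and*
$$\lambda^-_\infty(W)<0<\lambda^+_\infty(W)\quad\text{for all }W\in\mathcal W .$$

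*Proof:* Necessity follows from Proposition 12.

Conversely, Lemma 2 gives local controllability for large $r$. Let $S$ be the increasing union of the semigroups of the ranges $U_r$. For suitable $q$ it is admissible, with $\mathcal R(f)=\mathcal C(f)=G$. It is rich, by Lemma 13 and the inequalities. By Proposition 16 or 17, $S\cap Q$ is rich for some core $Q$. So $S$ satisfies the hypotheses of Proposition 14. The finitely many elements involved lie in the semigroup of a single $U_r$, and that range gives controllability. ∎

**Remark 20.** Suppose that a core $Q$ contains $f$ and that $B\subset(B\cap Q)N$. This is the situation when the inputs acting on $G/N$ can be used without leaving $Q$. Then (a) and (b) imply controllability on any connected group. Indeed, $S_\Sigma\cap Q$ contains $(B\cap Q)^nf$, so it is rich by (b) and Lemma 13.

**Remark 21.** Consider a continuous-time linear system
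$$\dot g=\mathcal X(g)+\sum_{j=1}^mu_jX^j(g),\qquad u(t)\in\rho\,U_0,$$
where the $X^j$ are right invariant and $U_0$ is a compact convex neighborhood of $0$. The flow $\phi_t$ of $\mathcal X$ consists of automorphisms, with $d\phi_t=e^{t\mathcal D}$. Take $f_0=\phi_1$, and take as $U$ the weak\* compact set of controls on $[0,1]$. This discrete-time system has the same sets $\mathcal R$ and $\mathcal C$, so our results apply. The ad-rank condition, that the vectors $\mathcal D^kX^j$ span $\mathfrak g$, gives local controllability.

For solvable $G$ the exponents are explicit. Each joint weight of $\operatorname{Ad}(\exp X)$ and $e^{t\mathcal D}$ on $V_{\mathbb C}$, with eigenvalues $e^{\alpha(X)}$ and $e^{t\delta}$, defines an affine function
$$\ell(u)=\operatorname{Re}\Big(\delta+\sum_ju_j\alpha(X^j)\Big).$$
Its range on $\rho U_0$ is the interval $[\lambda^-,\lambda^+]$ of the corresponding factor. Under local controllability the $X^j$ span $\mathfrak g/\mathfrak n$, so this factor belongs to $\mathcal W$ exactly when $\ell\not\equiv0$. We obtain two statements for solvable groups.

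- Suppose that $\mathfrak g$ has no nonzero real root and that the ad-rank condition holds. Let $\rho^*\in[0,\infty]$ be the infimum of the $\rho$ for which every $\ell$ has a zero in $\rho U_0$. The system is controllable for $\rho>\rho^*$ and is not controllable for $\rho<\rho^*$.
- Suppose that $\mathcal D$ is diagonalizable over $\mathbb C$. The system is controllable for some $\rho$ if and only if it is controllable with unrestricted, locally bounded controls and no $\ell$ is a nonzero constant.

## 4 Examples

**Example 22.** Let $G=\mathrm{SL}_2(\mathbb R)\ltimes\mathbb H$, where $\mathbb H$ is the Heisenberg group, so that $\mathfrak g=\mathfrak{sl}_2(\mathbb R)\oplus\mathbb R^2\oplus\mathbb R\zeta$. Put
$$h=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Y=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.$$
Fix $0<\mu<1$. Let $f_0$ be conjugation by $h$, followed by the dilation that acts as $1,\mu,\mu^2$ on the three summands. Take a single input,
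$$f_u(e)=\exp u(Y+e_2+\zeta),\qquad|u|\le r .$$

The vectors $Y$, $e_2$ and $\zeta$ are cyclic for $df_0$ in their summands, on which the eigenvalues are distinct. So Kalman's condition holds. The system on $G/R$ is the controllable example of [5]. The group is cone-free, and $\mathcal W=\{\mathbb R^2\}$. A control acts on $\mathbb R^2$ by $\mu A_u$, where
$$A_u=(I+uY)h=\begin{bmatrix}1+u&1\\u&1\end{bmatrix}.$$

The entries of $A_u$ are dominated in absolute value by those of $A_r$, and $\det A_u=1$. Hence $\lambda^\pm=\log\mu\pm\log\sigma$, where $\sigma>1$ satisfies $\sigma+\sigma^{-1}=2+r$. By Theorem 11, the system is controllable if
$$r>\frac{(1-\mu)^2}{\mu},$$
and is not controllable if $r<(1-\mu)^2/\mu$. Every control contracts the center of $\mathbb H$ by the factor $\mu^2$, and this does not prevent controllability.

In the remaining examples $G$ is a transitive group of transformations of the plane or the line. The control fields belong to $\mathfrak g$. The flow of the drift fixes the origin and normalizes $G$, so it defines a linear vector field on $G$. The set of points reached from the origin is then $\mathcal R\cdot0$.

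**Example 23.** Conditions (a) and (b) do not suffice on groups with cones, even when the system is controllable modulo $[N,N]$. Let $G$ consist of the maps $(y,z)\mapsto(ay+b,\ a^2z+cy+d)$ with $a>0$, and consider
$$\dot y=(u-1)y+v,\qquad\dot z=2u(z+1)-3z+y^2,\qquad|u|\le3,\ |v|\le1 .$$
Bracketing the two control fields with the drift gives $6\partial_z$ and $\partial_y-2y\partial_z$, so the ad-rank condition holds. The derivation has four distinct eigenvalues. The functions $\ell$ are $u-1$ and $u-2$, so (b) holds.

Modulo $[N,N]=\exp\mathbb R\partial_z$, the controls with $v=0$ keep the trajectory in the group of dilations. The quotient system is therefore controllable, by Remark 20. But $\dot z=3+y^2>0$ on the line $z=-1$, so $\mathcal R\neq G$.

**Example 24.** Theorem 19 fails if neither of its two alternative hypotheses is assumed. Let $G$ consist of the maps $(y,z)\mapsto(ay+b,\ z+c_2y^2+c_1y+c_0)$ with $a>0$, and consider
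$$\dot y=(u-1)y+v,\qquad\dot z=-2z+y^2+w_1y+w_0 .$$
The fields of $v,w_1,w_0$ span the Lie algebra of the invariant normal subgroup $I=\{a=1,\ c_2=0\}$. With unrestricted controls, therefore, $I\subset\mathcal R\cap\mathcal C$. On $G/I$ the drift is unipotent and the ad-rank condition holds, so that system is controllable by Lemmas 3 and 4. Thus the unrestricted system is controllable.

The functions $\ell$ are $u-1$ and $-2u$, so $\lambda^\pm_\infty=\pm\infty$. Yet for $|w_0|,|w_1|\le r$ we have $\dot z\ge-2z-r-r^2/4$. No bounded range gives controllability.

**Example 25.** The exponents do not decide the critical case. On the connected affine group of the line, consider $\dot y=(u-1)y+v$ with $|u|\le1$. We compare the ranges $|v|\le1$ and $|v|\le1-u$. Both systems are locally controllable, and both have the interval $[-2,0]$.

By Lemma 3, $\mathcal R$ and $\mathcal C$ are right invariant under the dilations, and $\mathcal C=G$. With the first range, the control $u=1$ gives $\mathcal R\cdot0=\mathbb R$, so the system is controllable. With the second range, the interval $[-1,1]$ is invariant, so it is not.
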